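# SHARP RESIDUAL EXPONENTS FOR AN INERTIAL VISCOSITY SPLITTING ALGORITHM WITH HARMONIC WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add convergence rates to Luo's strong convergence theorem for the inertial self-adaptive viscosity Tseng algorithm, which finds a zero of the sum of a monotone Lipschitz operator and a maximal monotone operator in a Hilbert space. Let the viscosity mapping be a $\rho$-contraction. Take weights $a/n+O(n^{-2})$, relaxation parameters $\gamma+O(1/n)$ with $0<\gamma\le1$, and inertial tolerances $O(n^{-3/2})$, and put $\nu=a(1-\rho)$. If $\nu>1$, the root mean square residual over iterations $N/2,\dots,N$ has the optimal order $O(1/N)$, and the last residual is $O(N^{-1+\sigma^2/2})$ for an explicit $\sigma<1$. If $\nu<1$, the exponent $1$ becomes $(1+\nu)/2$. If $\nu=1$, our bounds carry a logarithm. The mean square exponent is sharp. The last-iterate exponent is sharp among bounds that, on runs with constant step size, do not depend on the Lipschitz constant.

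**Keywords.** Tseng's splitting; Viscosity method; Self-adaptive step size; Monotone inclusion; Convergence rate.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space, $A:H\to H$ is monotone and $L$-Lipschitz, and $B:H\to2^H$ is maximal monotone. We are concerned with the inclusion
$$0\in(A+B)x,\tag{1.1}$$
whose solution set is written $\Omega$. It covers composite minimization, saddle point problems and variational inequalities.

Tseng's method [20] solves (1.1) in the weak topology. Gibali and Thong [8] gave strongly convergent variants whose step sizes require neither $L$ nor a line search. Luo [12] combined their step rule with inertia and with the viscosity term of Moudafi [14], in which $f$ is a contraction.

**Algorithm 1** ([12, Algorithm 2]).

*Initialization.* Choose $\theta,\mu\in(0,1)$, $\lambda_1>0$ and $x_0,x_1\in H$.

*Step 1.* Choose $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\delta_n$.

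*Step 2.* Put $w_n=x_n+\theta_n(x_n-x_{n-1})$ and $y_n=(I+\lambda_nB)^{-1}(w_n-\lambda_nAw_n)$.

*Step 3.* Put $z_n=y_n-\lambda_n(Ay_n-Aw_n)$ and
$$x_{n+1}=\alpha_nf(x_n)+\beta_nw_n+\gamma_nz_n,\qquad \lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\Big\},$$
where the quotient is $+\infty$ if $Aw_n=Ay_n$.

By [12, Theorem 3.1], $x_n$ converges strongly to $p=P_\Omega f(p)$ if $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\delta_n=o(\alpha_n)$ and $\liminf\gamma_n>0$. (We omit the stopping test $w_n=y_n$, which detects a solution but not necessarily $p$.) No rate is given there. The natural quantity to estimate is the computable residual
$$v_n:=(w_n-z_n)/\lambda_n\in(A+B)y_n .$$

For Tseng's method, the usual Fejér argument gives a best residual of order $N^{-1/2}$ after $N$ steps [13]. The best dimension-free order for deterministic first-order methods is $1/N$ [22]. Viscosity and Halpern iterations of a *nonexpansive* mapping reach this order [11, 16], but Tseng's mapping need not be nonexpansive. The known remedies change the method. Diakonikolas [6] uses inner loops and loses a logarithm. The anchored extragradient schemes of [3, 10, 19, 22] reach $O(1/N)$ at the last iterate, with steps obtained from $L$ or from a line search; see also [2, 4, 9]. Last-iterate rates for parameter-free extragradient methods without anchoring appear in [17]. For a strongly monotone variational inequality over $\Omega$, such as the one defining $p$, the recent papers [5, 7] bound gap functions of averaged iterates by $O(1/N)$ up to logarithms.

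In this paper we show that Algorithm 1 needs no such change. With weights $\alpha_n\sim a/n$, where $a$ is large enough, and regular parameters (Assumption 3.2), it has the optimal order $1/N$ in mean square, and hence at the best iterate. Its last residual is then polynomially smaller than $N^{-1/2}$, with an exponent that tends to $1$ as $\mu\to0$. We know of no earlier $O(1/N)$ residual bound for a method that selects $p$ for a general contraction and uses neither $L$ nor a line search. We also prove lower bounds, in the precise sense of Theorem 3.2.

The proof compares the iterates with an implicit trajectory rather than with a solution. Yoon and Ryu [23] used a comparison with an implicit method to prove convergence of accelerated schemes. Our estimate of the implicit trajectory follows the pattern of Sabach and Shtern [16]. The reading of Tseng's step as a proximal step with relative error is due to Solodov and Svaiter [18]. Moving reference points were used for last iterates of subgradient methods by Zamani and Glineur [24].

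Section 2 collects the tools. Section 3 contains the upper and lower bounds, Section 4 gives examples, and Section 5 concludes.

## 2. PRELIMINARIES

We use the following facts from [1]. The sum of a maximal monotone operator and an everywhere defined monotone Lipschitz mapping is maximal monotone. Let $\mathcal M$ be maximal monotone.

1. For $h>0$, every point of $H$ can be written as $u+hm$ with $m\in\mathcal Mu$ (Minty's theorem).
2. If $u_n\rightharpoonup u$, $m_n\to0$ and $m_n\in\mathcal Mu_n$, then $0\in\mathcal Mu$.
3. If $\mathcal M$ is strongly monotone, it has a zero.

For $\mu\in(0,1)$ and $\gamma\in(0,1]$, define the positive numbers
$$\ell_\pm=\frac1{1\mp\mu}-\frac\gamma2,\quad \ell=\sqrt{\ell_+\ell_-},\quad \sigma=\frac{\sqrt{\ell_+}-\sqrt{\ell_-}}{\sqrt{\ell_+}+\sqrt{\ell_-}},\quad h=\ell+\frac\gamma2,\quad k=2\gamma\ell .\tag{2.1}$$
The ratio $\ell_+/\ell_-$ increases with $\gamma$, and $\sigma=\mu$ when $\gamma=1$. Hence $0<\sigma\le\mu$. For $r,s\in H$, put
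$$Q(r,s)=\mu^2\|r\|^2-\|r-s\|^2 .$$

**Lemma 2.1.** *With $\hat r=r-\frac\gamma2s$,*
$$\frac{Q(r,s)}{1-\mu^2}=(\ell_++\ell_-)\langle\hat r,s\rangle-\|\hat r\|^2-\ell^2\|s\|^2=\frac{\sigma^2\|\hat r+\ell s\|^2-\|\hat r-\ell s\|^2}{1-\sigma^2}.$$

*Proof.* The first two expressions equal $-\langle\hat r-\ell_+s,\hat r-\ell_-s\rangle$. For the third, expand the squares and use $\ell_++\ell_-=2\ell(1+\sigma^2)/(1-\sigma^2)$. □

**Lemma 2.2** ([21]). *Let $D_n\ge0$ satisfy $D_{n+1}\le(1-t_n)D_n+t_nc_n+u_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup c_n\le0$, $u_n\ge0$ and $\sum u_n<\infty$. Then $D_n\to0$.*

The next lemma follows by induction.

**Lemma 2.3.** *If nonnegative numbers satisfy $D_{n+1}+c_n\le(1+t_n)D_n+u_n$ for $i\le n\le j$, then*
$$D_{j+1}+\sum_{n=i}^jc_n\le\exp\Big(\sum_{n=i}^jt_n\Big)\Big(D_i+\sum_{n=i}^ju_n\Big).$$

**Lemma 2.4.** *Let $G$ map a finite subset of $H$ into $H$, with $\langle Gx-Gy,x-y\rangle>0$ whenever $Gx\ne Gy$. Then $G$ has a monotone Lipschitz extension to $H$.*

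*Proof.* For small $c>0$, the mapping $I-cG$ is nonexpansive on the finite set. By Kirszbraun's theorem it has a nonexpansive extension $T:H\to H$. Take $(I-T)/c$. □

## 3. MAIN RESULTS

**Assumption 3.1.** $A$ is monotone and $L$-Lipschitz, $B$ is maximal monotone, and $\Omega\ne\emptyset$.

**Assumption 3.2.** $\alpha_n,\gamma_n\in(0,1)$, $\beta_n=1-\alpha_n-\gamma_n\ge0$ and $\delta_n\ge0$. For some $a>0$ and $\gamma\in(0,1]$,
$$\alpha_n=a/n+O(n^{-2}),\qquad\gamma_n=\gamma+O(n^{-1}),\qquad\delta_n=O(n^{-3/2}).$$

**Assumption 3.3.** $f:H\to H$ is a contraction with constant $\rho\in[0,1)$.

Assumptions 3.1 and 3.3 are those of [12]. Assumption 3.2 specializes the parameter conditions of [12], and holds for all the sequences used in its experiments. Some restriction is needed for a rate; see Remark 3.2.

Let $p=P_\Omega f(p)$ and $\nu=a(1-\rho)$, and fix $R\ge\|x_1-p\|+\|f(p)-p\|$. Put
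$$\mathrm{Res}_N=\Big(\frac2N\sum_{N/2\le n\le N}\|v_n\|^2\Big)^{1/2},\qquad E_N=\begin{cases}N^{-1},&\nu>1,\\ N^{-1}(1+\log N),&\nu=1,\\ N^{-(1+\nu)/2},&\nu<1.\end{cases}$$
Note that $\min_{N/2\le n\le N}\|v_n\|\le\mathrm{Res}_N$ and $E_N\ge1/N$.

We write $M=A+B$, $F=I-f$ and
$$r_n=w_n-y_n,\qquad s_n=w_n-z_n=\lambda_nv_n,\qquad b_n=\lambda_n/\lambda_{n+1}-1\ge0 .$$
The mapping $F$ is $2$-Lipschitz and $(1-\rho)$-strongly monotone, and $\langle Fp,z-p\rangle\ge0$ for $z\in\Omega$.

The letter $C$ denotes constants that depend only on $\rho,\mu,R$, the sequences in Assumption 3.2, and $\lambda_1L$. The dependence on $\lambda_1L$ enters only in Lemma 3.1, and only through indices with $b_n>0$.

**Lemma 3.1.** *Under Assumptions 3.1–3.3, we have $\lambda_n\ge\min\{\lambda_1,\mu/L\}$, $\sum b_n\le C$, and*
$$s_n\in\lambda_nMy_n,\qquad\|s_n\|\le C\|r_n\|,\qquad Q(r_n,s_n)\ge-Cb_n\|r_n\|^2,\tag{3.1}$$
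$$\|r_n\|\le C(\|w_n-q\|+\|m\|)\quad\text{whenever }m\in\lambda_nMq.\tag{3.2}$$
*Moreover, $\|w_n-p\|+\|r_n\|\le C$ and*
$$w_{n+1}=w_n-\gamma s_n-\frac anFw_n+\varepsilon_n,\qquad\|\varepsilon_n\|\le C\big(n^{-3/2}+\|r_n\|/n\big).\tag{3.3}$$

*Proof.* The quotient in Step 3 is at least $\mu/L$. This gives the bound on $\lambda_n$, and $\sum b_n\le\prod(1+b_n)\le\max\{1,\lambda_1L/\mu\}$. Next, $r_n-\lambda_nAw_n\in\lambda_nBy_n$ and $r_n-s_n=\lambda_n(Aw_n-Ay_n)$. Hence $s_n\in\lambda_nMy_n$ and $\|r_n-s_n\|\le\mu(1+b_n)\|r_n\|$, which gives (3.1).

For (3.2), put $Z=\|w_n-q\|+\|m\|$. If $b_n=0$, the inequality $\langle s_n-m,w_n-q-r_n\rangle\ge0$ yields
$$(1-\mu)\|r_n\|^2\le\langle s_n,r_n\rangle\le2Z\|r_n\|+Z^2,$$
so $\|r_n\|\le CZ$ without reference to $L$. If $b_n>0$, use $q=(I+\lambda_nB)^{-1}(q-\lambda_nAq+m)$. Nonexpansiveness of the resolvent gives $\|r_n\|\le(2+\lambda_1L)Z$.

By (3.1),
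$$2\langle s_n,r_n\rangle-\|s_n\|^2=(1-\mu^2)\|r_n\|^2+Q(r_n,s_n)\ge(1-\mu^2-Cb_n)\|r_n\|^2.\tag{3.4}$$
Also $\langle s_n,w_n-p\rangle\ge\langle s_n,r_n\rangle$. Together with (3.2) for $(q,m)=(p,0)$, these imply $\|z_n-p\|\le(1+Cb_n)\|w_n-p\|$. Therefore
$$\|x_{n+1}-p\|\le(1+Cb_n)\Big(\max\Big\{\|x_n-p\|,\frac{\|Fp\|}{1-\rho}\Big\}+\delta_n\Big).$$
Since $b_n$ and $\delta_n$ are summable, $\|x_n-p\|$, $\|w_n-p\|$ and $\|r_n\|$ are at most $C$. Finally, (3.3) holds with
$$\varepsilon_n=(\gamma-\gamma_n)s_n+(a/n-\alpha_n)Fw_n+\alpha_n(f(x_n)-f(w_n))+w_{n+1}-x_{n+1}.\qquad□$$

Let $\mathbb B$ be the closed ball with center $p$ and radius $\|Fp\|/(1-\rho)$, and let $c_0=\gamma(1-\mu^2)/2$. The next lemma compares one step of the algorithm with a step $q\mapsto q'$.

**Lemma 3.2.** *Under Assumptions 3.1–3.3, let $q,q'\in\mathbb B$ and $m\in\lambda_nMq'$. Put*
$$d=w_n-q,\qquad\xi=q-q'-\gamma m-\frac anFq',\qquad\eta=\|m\|+\|q-q'\|+\frac1n .$$
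*Then*
$$\|w_{n+1}-q'\|^2+c_0\|r_n\|^2\le\Big(1-\frac{2\nu}n+Cb_n\Big)\|d\|^2+2\langle\xi,d\rangle+C\eta^2+Cn^{-3/2}\|d\|.\tag{3.5}$$

*Proof.* Write $Z=\eta(\|r_n\|+\eta)$. By (3.3),
$$w_{n+1}-q'=d-\gamma(s_n-m)+e,\qquad e=\xi-\frac an(Fw_n-Fq')+\varepsilon_n .$$
As $\|e\|\le C\eta$,
$$\|w_{n+1}-q'\|^2\le\|d-\gamma(s_n-m)\|^2+2\langle e,d\rangle+CZ .$$
Strong monotonicity of $F$, together with $\|Fq-Fq'\|\le2\eta$ and $\|d\|/n\le C\eta$, gives
$$\langle e,d\rangle\le\langle\xi,d\rangle-\frac\nu n\|d\|^2+Cn^{-3/2}\|d\|+CZ .$$
Since $y_n-q'=d-r_n+(q-q')$, monotonicity of $M$ gives $\langle s_n-m,d\rangle\ge\langle s_n,r_n\rangle-CZ$. Using $\gamma\le1$ and (3.4), we obtain
$$\|d-\gamma(s_n-m)\|^2\le\|d\|^2-(2c_0-Cb_n)\|r_n\|^2+CZ .$$
By (3.2), $b_n\|r_n\|^2\le Cb_n\|d\|^2+C\eta^2$. Combine these estimates and use Young's inequality to bound the total multiple of $Z$ by $c_0\|r_n\|^2+C\eta^2$. □

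**Lemma 3.3.** *Under Assumptions 3.1–3.3, let $N\ge9$ and $n_0=\lceil\sqrt N\rceil$. There are $q_{n_0},\dots,q_{N+1}\in\mathbb B$ and $m_n\in\lambda_nMq_{n+1}$ such that, for $n_0\le n\le N$,*
$$q_n-q_{n+1}=\gamma m_n+\frac anFq_{n+1},\tag{3.6}$$
$$\eta_n:=\|m_n\|+\|q_n-q_{n+1}\|+1/n\le C(N/n)^\nu E_N.\tag{3.7}$$

*Proof.* The operator $M_n=\gamma\lambda_nM+\frac anF$ is maximal and strongly monotone. Let $q_{n_0}$ be the zero of $M_{n_0}$, and put $q_{n+1}=(I+M_n)^{-1}q_n$. Then (3.6) holds and $q_{n_0+1}=q_{n_0}$. Taking the inner product of (3.6) with $q_{n+1}-p$ gives
$$(1+\nu/n)\|q_{n+1}-p\|\le\|q_n-p\|+(a/n)\|Fp\| .$$
For $n=n_0$ this shows that $q_{n_0}\in\mathbb B$. Induction gives $q_n\in\mathbb B$ for all $n$.

Put $V_n=q_n-q_{n+1}$ and let $n>n_0$. Since $m_{n-1}/(1+b_{n-1})\in\lambda_nMq_n$, monotonicity and (3.6) give
$$\Big\langle\frac{V_{n-1}}{1+b_{n-1}}-V_n-\frac an(Fq_n-Fq_{n+1})+\Big(\frac an-\frac a{(n-1)(1+b_{n-1})}\Big)Fq_n,\;V_n\Big\rangle\ge0 .$$
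Hence $(1+\nu/n)\|V_n\|\le\|V_{n-1}\|+C(n^{-2}+b_{n-1}/n)$. As $V_{n_0}=0$ and $\prod_{i=j}^n(1+\nu/i)^{-1}\le C(j/n)^\nu$,
$$n^\nu\|V_n\|\le C\sum_{j=n_0+1}^n\big(j^{\nu-2}+b_{j-1}j^{\nu-1}\big).$$
This sum and $n^{\nu-1}$ are both at most $CN^{\nu-1}$, $C(1+\log N)$ or $Cn_0^{\nu-1}$, according as $\nu>1$, $\nu=1$ or $\nu<1$. In each case they are at most $CN^\nu E_N$. Since $\|m_n\|\le C(\|V_n\|+1/n)$, (3.7) follows. □

For the last iterate we need a reference point that is drawn toward the iterates at every step.

**Lemma 3.4.** *Let $\mathcal M$ be maximal monotone, $s\in\mathcal M(w-r)$, $m\in\mathcal Mu$, $g\in H$ and $T>0$. There are $u'$ and $m'\in\mathcal Mu'$ such that*
$$\begin{aligned}&\|w-\gamma(s+g)-u'-hm'\|^2+T\|m'+g\|^2\\&\quad\le\frac T{T+k}\Big[\|w-u-hm\|^2+(T+k)\|m+g\|^2+\frac{k\sigma^2}{1-\sigma^2}\|m\|^2-c_1Q(r,s)\Big],\end{aligned}$$
*where $c_1=\gamma(1-\sigma^2)/(2\ell(1-\mu^2))$.*

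*Proof.* Put $d=w-u-hm$, $d'=d-\gamma(s-m)$ and $o_\pm=\hat r\pm\ell s$. Then $w-r-u=d-h(s-m)-o_-$. Monotonicity gives $\langle s-m,d\rangle\ge h\|s-m\|^2+\langle s-m,o_-\rangle$, and so
$$\|d'\|^2-\|d\|^2\le-k\|s-m\|^2-2\gamma\langle s-m,o_-\rangle=\frac\gamma{2\ell}\big(\|o_-\|^2-\|o_+-2\ell m\|^2\big).$$
Substitute for $\|o_-\|^2$ from Lemma 2.1, and use $\sigma^2\|x\|^2-\|x-z\|^2\le\frac{\sigma^2}{1-\sigma^2}\|z\|^2$. This yields
$$\|d'\|^2\le\|d\|^2+\frac{k\sigma^2}{1-\sigma^2}\|m\|^2-c_1Q(r,s).\tag{3.8}$$

Let $t=k/(T+k)$. By Minty's theorem, choose $m'\in\mathcal Mu'$ with
$$u'+hm'=u+hm-\gamma(m+g)+td' .$$
Then $w-\gamma(s+g)-u'-hm'=(1-t)d'$. From $\langle m'-m,u'-u\rangle\ge0$ we get
$$\gamma\big(\|m'+g\|^2-\|m+g\|^2\big)\le2t\langle m'-m,d'\rangle-2\ell\|m'-m\|^2\le\frac{t^2}{2\ell}\|d'\|^2 .$$
Thus the left side of the assertion is at most $((1-t)^2+Tt^2/k)\|d'\|^2+T\|m+g\|^2$. The first coefficient equals $T/(T+k)$, and (3.8) finishes the proof. □

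**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold, and let $\sigma$ be given by (2.1). Then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 1 converge strongly to $p$, and for every $N\ge1$,*
$$\mathrm{Res}_N\le\frac C{\lambda_N}E_N,\qquad\|v_N\|\le\frac C{\lambda_N}N^{\sigma^2/2}E_N.\tag{3.9}$$
*Here $1/\lambda_N\le\max\{1/\lambda_1,L/\mu\}$, and $C$ depends only on $\rho,\mu,R,\lambda_1L$ and the sequences in Assumption 3.2. If $\lambda_{N+1}=\lambda_1$, then $C$ can be taken independent of $\lambda_1L$.*

*If $f(p)\ne p$, then also $\liminf N\,\mathrm{Res}_N>0$. Thus, for $\nu>1$, $\mathrm{Res}_N$ has the exact order $1/N$ on every problem with $f(p)\neq p$.*

*Proof.* There are four steps. For $N<9$, (3.9) follows from $\|s_n\|\le C$, so in Steps 2 and 3 we fix $N\ge9$ and write $E=E_N$.

**Step 1. Strong convergence.** Apply Lemma 3.2 with $q=q'=p$ and $m=0$, and use Young's inequality on the last term of (3.5):
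$$\|w_{n+1}-p\|^2\le\Big(1-\frac\nu n+Cb_n\Big)\|w_n-p\|^2+\frac{2a\langle Fp,p-w_n\rangle-c_0n\|r_n\|^2}n+\frac C{n^2}.\tag{3.10}$$
Suppose that the numerator of the middle term exceeds some $\epsilon>0$ along a subsequence. Along it, $r_n\to0$ and hence $v_n\to0$. A weak cluster point $z$ of the corresponding $w_n$ then lies in $\Omega$ and satisfies $\langle Fp,p-z\rangle>0$, which is impossible. So the upper limit of the numerator is at most $0$.

The terms $b_n\|w_n-p\|^2$ are summable, and Lemma 2.2 gives $w_n\to p$. Hence $x_n\to p$. By (3.2), $r_n\to0$, so $y_n\to p$.

**Step 2. The mean square bound.** Take the points of Lemma 3.3 and put $d_n=w_n-q_n$. We apply Lemma 3.2 to $(q_n,q_{n+1},m_n)$, for which $\xi=0$. The last term of (3.5) satisfies
$$Cn^{-3/2}\|d_n\|\le\frac{C\eta_n\|d_n\|}{\sqrt n}\le\frac{\|d_n\|^2}{\sqrt{nN}}+C\sqrt{N/n}\,\eta_n^2 .$$
Multiply (3.5) by $((n+1)/N)^{2\nu}$ and set $D_n=(n/N)^{2\nu}\|d_n\|^2$. By (3.7) and $(1+1/n)^{2\nu}(1-2\nu/n)\le1$,
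$$D_{n+1}+c_0(n/N)^{2\nu}\|r_n\|^2\le\Big(1+Cb_n+\frac C{\sqrt{nN}}\Big)D_n+C\sqrt{N/n}\,E^2$$
for $n_0\le n\le N$. We have $\sum_{n\le N}n^{-1/2}\le2\sqrt N$ and $D_{n_0}\le CN^{-\nu}\le CNE^2$. Lemma 2.3 therefore gives
$$\max_{N/2\le n\le N}\|d_n\|^2+\sum_{N/2\le n\le N}\|r_n\|^2\le CNE^2.\tag{3.11}$$
Since $\|v_n\|\le C\|r_n\|/\lambda_N$ for $n\le N$, this proves the first bound in (3.9).

**Step 3. The last iterate.** Let $n_1=\lceil N/2\rceil$, and put $g_n=\frac a{\gamma n}Fq_n$ for $n_1\le n\le N$. Then $\|g_n\|\le CE$. For $n_1\le n<N$, (3.3), (3.7) and (3.11) give
$$\|g_{n+1}-g_n\|\le\frac{CE}N,\qquad\|w_{n+1}-w_n+\gamma(s_n+g_n)\|\le\frac{CE}{\sqrt N}.\tag{3.12}$$
Put $T_n=k(N+1-n)/(1-\sigma^2)$, so that $T_n=T_{n+1}+k+k\sigma^2/(1-\sigma^2)$. We construct pairs with $\bar m_n\in\lambda_nMu_n$ and estimate
$$\Phi_n=\big(\|w_n-u_n-h\bar m_n\|^2+T_n\|\bar m_n+g_n\|^2+T_nE^2\big)^{1/2}.$$
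For any such pair, the bound on $g_n$ and (3.2) imply
$$\|\bar m_n\|\le\frac{C\Phi_n}{\sqrt{T_n}},\qquad\|\bar m_n\|^2\le\|\bar m_n+g_n\|^2+\frac{CE\Phi_n}{\sqrt{T_n}},\qquad\|r_n\|\le C\Phi_n.\tag{3.13}$$

Start with $(u_{n_1},\bar m_{n_1})=(q_{n_1+1},m_{n_1})$. By (3.7) and (3.11), $\Phi_{n_1}\le C\sqrt N E$.

Given the pair at an index $n<N$, put $j=N-n$. Apply Lemma 3.4 with $\mathcal M=\lambda_nM$, $T=T_{n+1}$ and the data $w_n,r_n,s_n,u_n,\bar m_n,g_n$. For the resulting pair $(u',m')$, let
$$\Phi'=\big(\|w_n-\gamma(s_n+g_n)-u'-hm'\|^2+T_{n+1}\|m'+g_n\|^2+T_{n+1}E^2\big)^{1/2}.$$
By (3.1) and (3.13),
$$\Phi'^2\le\frac j{j+1-\sigma^2}\Big[(1+Cb_n)\Phi_n^2+\frac{CE\Phi_n}{\sqrt j}\Big].$$
Bernoulli's inequality gives $j/(j+1-\sigma^2)\le(j/(j+1))^{1-\sigma^2}$. Hence
$$\Phi'\le\Big(\frac j{j+1}\Big)^{(1-\sigma^2)/2}(1+Cb_n)\Phi_n+\frac{CE}{\sqrt j}.$$

Set $u_{n+1}=u'$ and $\bar m_{n+1}=m'/(1+b_n)\in\lambda_{n+1}Mu'$. Then $\|\bar m_{n+1}-m'\|\le Cb_n\Phi'/\sqrt{T_{n+1}}$. The triangle inequality in $H\times H\times\mathbb R$ and (3.12) give
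$$\Phi_{n+1}\le(1+Cb_n)\Phi'+CE/\sqrt N .$$
Consequently $\Psi_n=\Phi_n(N+1-n)^{-(1-\sigma^2)/2}$ satisfies
$$\Psi_{n+1}\le(1+Cb_n)\Psi_n+CE(N-n)^{\sigma^2/2-1},\qquad\Psi_{n_1}\le CEN^{\sigma^2/2}.$$
Lemma 2.3 yields $\Phi_N=\Psi_N\le CEN^{\sigma^2/2}$. By (3.13), this proves the second bound in (3.9).

Steps 2 and 3 involve only $b_1,\dots,b_N$. If $\lambda_{N+1}=\lambda_1$, these vanish and $\lambda_1L$ does not enter the constants.

**Step 4. The lower bound for a fixed problem.** Sum (3.3) over $N/2\le n\le N$. Since $w_n\to p$ and $r_n\to0$, we get $\gamma\sum_{N/2\le n\le N}s_n\to-(a\log2)Fp$. If $Fp\ne0$, the Cauchy–Schwarz inequality gives $\liminf N\,\mathrm{Res}_N>0$. □

**Remark 3.1.** For a constant step $\lambda$, the proof uses only the maximal monotonicity of $M$, the inclusion $s_n\in\lambda My_n$, and $\|r_n-s_n\|\le\mu\|r_n\|$. The theorem therefore holds for any inexact proximal step with this fixed relative error.

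An error bound turns (3.9) into a rate for the strong convergence itself.

**Corollary 3.1.** *Let Assumptions 3.1–3.3 hold with $\nu>1$. Suppose that, for some $K,\epsilon>0$ and $\vartheta\in(0,1]$,*
$$\operatorname{dist}(y,\Omega)\le K\|v\|^\vartheta\quad\text{whenever }v\in My\text{ and }\|y-p\|+\|v\|\le\epsilon .$$
*Then $\|x_n-p\|=O(n^{-\vartheta/2})$.*

*Proof.* We have $\langle Fp,p-w_n\rangle\le\|Fp\|\operatorname{dist}(w_n,\Omega)=O(\|r_n\|^\vartheta)$. By (3.10), $D_n=n^\nu\|w_n-p\|^2$ satisfies
$$D_{n+1}\le(1+Cb_n)D_n+O\big(n^{\nu-1}(\|r_n\|^\vartheta+n^{-\vartheta})\big).$$
By (3.11) and Hölder's inequality, the last terms sum to $O(J^{\nu-\vartheta})$ over $J/2\le n\le J$. Summing over dyadic blocks and applying Lemma 2.3 gives $D_n=O(n^{\nu-\vartheta})$. Finally, $\|x_n-w_n\|\le\delta_n$. □

We turn to worst-case lower bounds. From now on, take $\lambda_1=1$, $\theta_n=0$ and $f(x)=\rho x+(1-\rho)u$. With $\bar\alpha_n=(1-\rho)\alpha_n$, the iteration reads
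$$x_{n+1}=(1-\bar\alpha_n)x_n+\bar\alpha_nu-\gamma_ns_n.\tag{3.14}$$
Define a second quadratic form by
$$Q'(r,s)=Q(r,s)+(1-\mu^2)\langle r-s,r\rangle=(1+\mu^2)\langle r,s\rangle-\|s\|^2 .$$

**Lemma 3.5.** *Let $M_0$ be maximal monotone on a Hilbert space $H_0$, with $0\in M_00$. Let $x_1=u$. For $n\le N$, suppose that (3.14) holds, that $s_n\in M_0y_n$, and that $Q$ and $Q'$ are positive at $(x_n-y_n,s_n)$. Then there is a problem satisfying Assumptions 3.1 and 3.3, with $R=4\|u\|+1$, on which Algorithm 1 has $\lambda_{N+1}=1$ and $\|v_N\|\ge\|s_N\|$.*

*Proof.* Put $r_n=x_n-y_n$. By hypothesis, there are $\epsilon_n>0$ with
$$-\langle r_n-s_n,r_n\rangle<\epsilon_n^2<Q(r_n,s_n)/(1-\mu^2).$$
Let $H=H_0\times\mathbb R^{N+1}\times\mathbb R^{N+1}$ and $\widehat M=M_0\times\mathcal N\times0$, where $\mathcal N$ is the normal cone operator of $\{0\}$. With the standard basis $(\mathbf e_n)$, put
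$$X_n=(x_n,\epsilon\mathbf e_n,0),\qquad Y_n=(y_n,0,\epsilon_n\mathbf e_n),\qquad S_n=\Big(s_n,\frac\epsilon{\gamma_n}\big((1-\bar\alpha_n)\mathbf e_n-\mathbf e_{n+1}\big),0\Big),$$
and $Z_n=X_n-Y_n$. Then $S_n\in\widehat MY_n$, and $(X_n,S_n)$ satisfies (3.14) with $(u,0,0)$ in place of $u$. The inequalities
$$\|Z_n-S_n\|<\mu\|Z_n\|,\qquad\langle Z_n-S_n,Z_n\rangle>0\qquad(n\le N)\tag{3.15}$$
hold at $\epsilon=0$. Fix $\epsilon\in(0,1]$ so small that they persist.

Define the skew operator $W(x,\xi,\xi')=K(0,\xi',-\xi)$. Set $G0=GY_n=0$ and
$$GX_n=Z_n-S_n-WZ_n=Z_n-S_n+K(0,\epsilon_n\mathbf e_n,\epsilon\mathbf e_n)\qquad(n\le N).$$
By (3.15), $\langle GX_n,X_n-Y_n\rangle>0$. If $P$ is $0$, $X_j$ or $Y_j$ with $j\ne n$, then
$$\langle GX_n,X_n-P\rangle=\langle Z_n-S_n,X_n-P\rangle+K\epsilon\epsilon_n,$$
which is positive for large $K$. Fix such a $K$ and extend $G$ by Lemma 2.4.

Put $A=G+W$ and $B=\widehat M-W$. Then Assumption 3.1 holds and $0\in\Omega$. We have $AX_n-AY_n=Z_n-S_n$ and $X_n-AX_n-Y_n=S_n-WY_n\in BY_n$. By induction, Algorithm 1 started at $X_1$ produces $X_n$, $Y_n$ and $v_n=S_n$, and (3.15) keeps its step equal to $1$.

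Finally, $0\in\Omega$ gives $\|p\|\le\|f(p)\|$, so $\|p\|\le\|u\|$. Thus the stated $R$ is admissible. □

**Theorem 3.2.** *Fix $\rho\in[0,1)$, $\mu\in(0,1)$ and sequences satisfying Assumption 3.2. Put $\kappa=\min\{1,(1+\nu)/2\}$, and run Algorithm 1 with $\lambda_1=1$ and $\theta_n=0$. The problems below satisfy Assumptions 3.1 and 3.3 with $R=1$, and may depend on $N$.*

1. *There is $c>0$ such that, for all large $N$, some problem in $\mathbb R^3$ with $A=0$ has $\min_{n\le N}\|v_n\|\ge cN^{-\kappa}$.*
2. *For every $\varsigma\in(0,\sigma^2)$ there is $c>0$ such that, for all large $N$, some problem has $\lambda_{N+1}=\lambda_1$ and $\|v_N\|\ge cN^{-\kappa+\varsigma/2}$. Its Lipschitz constant may depend on $N$.*

*Proof.* By rescaling, it suffices to bound $R$ independently of $N$. Put
$$\pi_n=\prod_{j<n}(1-\bar\alpha_j),\qquad\tilde\gamma_n=\frac{\gamma_n}{1-\bar\alpha_n}\in(0,1].$$
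Then $\pi_n=\pi_*n^{-\nu}(1+O(1/n))$ for some $\pi_*>0$, and $\tilde\gamma_n=\gamma+O(1/n)$.

**Step 1. Proof of (1).** Let $H_1=\mathbb R\times\mathbb C$, $x_1=u=(1,1)$ and $A=0$. Let $B$ act as $\mathcal N$ on $\mathbb R$ and as multiplication by $i\omega$ on $\mathbb C$, where $\omega=N^{-1/2}$. Then $p=0$ and $r_n=s_n=v_n$.

In the real coordinate, $s_n=x_n$, and (3.14) gives $x_{n+1}\ge\bar\alpha_n$. Hence $\|s_n\|\ge c/n$. This proves (1) if $\nu\ge1$. If $\nu<1$, it covers the indices $n\le n_2:=\lfloor\tau\sqrt N\rfloor$ for any fixed $\tau>0$.

Let $\nu<1$ and consider the complex coordinate. There $s_n=\zeta x_n$ with $\zeta=i\omega/(1+i\omega)$. The sequence $\tilde x_n=x_n/\pi_n$ satisfies
$$\tilde x_{n+1}=(1-\tilde\gamma_n\zeta)\tilde x_n+c_*n^{\nu-1}+O(n^{\nu-2}),\qquad c_*=\nu/\pi_* .$$
Uniformly in $j<n_2$, we have $\prod_{j<l<n_2}(1-\tilde\gamma_l\zeta)=e^{-i\gamma\omega(n_2-j)}(1+o(1))$ as $N\to\infty$. Convergence of Riemann sums gives
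$$\omega^\nu|\tilde x_{n_2}|\to c_*\Big|\int_0^\tau t^{\nu-1}e^{i\gamma t}\,dt\Big| .$$
As $\tau\to\infty$, the right side tends to $c_*\Gamma(\nu)\gamma^{-\nu}>0$.

The sequence $\hat x_n=\tilde x_n-c_*n^{\nu-1}/(\gamma\zeta)$ satisfies $\hat x_{n+1}=(1-\tilde\gamma_n\zeta)\hat x_n+O(n^{\nu-2}/\omega)$. Also $1-1/N\le|1-\tilde\gamma_n\zeta|^2\le1$. Thus, for $n_2\le n\le N$,
$$|\tilde x_n|\ge\tfrac12|\tilde x_{n_2}|-C\tau^{\nu-1}\omega^{-\nu},$$
with $C$ independent of $\tau$. For a large fixed $\tau$ we obtain $|s_n|\ge c\,\omega^{1-\nu}N^{-\nu}=cN^{-\kappa}$. This proves (1).

**Step 2. A limiting profile.** In $\mathcal L=L^2((0,\infty),\tau^{\varsigma-1}d\tau/\Gamma(\varsigma))$, consider
$$\phi(\tau)=(1-\varsigma+\tau)e^{-\tau/2},\qquad2\phi'(\tau)=(1+\varsigma-\tau)e^{-\tau/2}.$$
The Gamma distribution with shape $\varsigma$ has mean and variance $\varsigma$. Hence $\|\phi\|^2=\|2\phi'\|^2=1+\varsigma$ and $\langle\phi,2\phi'\rangle=1-\varsigma$.

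Put $s_*=\phi$ and $r_*=\frac\gamma2\phi+2\ell\phi'$. Lemma 2.1 gives
$$\frac{Q(r_*,s_*)}{1-\mu^2}=\frac{4\ell^2(\sigma^2-\varsigma)}{1-\sigma^2}>0 .$$
Moreover,
$$\frac{\langle r_*,s_*\rangle}{\|s_*\|^2}>\frac\gamma2+\ell\,\frac{1-\sigma^2}{1+\sigma^2}=\frac1{1-\mu^2}-\frac{(\ell_+-\ell_-)^2}{2(\ell_++\ell_-)}\ge\frac1{1+\mu^2},$$
because $\ell_+-\ell_-=2\mu/(1-\mu^2)$ and $\ell_++\ell_-\ge(1+\mu^2)/(1-\mu^2)$. So $Q'(r_*,s_*)>0$ as well.

**Step 3. Discretization.** Let $t_0\ge2$ and $\epsilon_0\in(0,1)$ be constants chosen below, and let $N\ge2t_0$. Regard
$$H_2=L^2\big([\epsilon_0N^{-1/2},1],\,\omega^{2\varsigma-1}d\omega;\,\mathbb C\big)$$
as a real Hilbert space, with the skew operator of multiplication by $i\omega$. For $n\le N+1$, put
$$t_n=N-n+t_0,\qquad\chi_n=\min\{1,\max\{0,4n/N-2\}\},\qquad\psi_n(\omega)=\chi_n\phi(k\omega^2t_n),$$
$$U_n(\omega)=\frac{\pi_n}{\pi_N}\exp\Big(-i\omega\sum_{j<n}\tilde\gamma_j\Big),\qquad x_n=\frac{U_n\psi_n}{i\omega}.$$
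Then $x_1=0$. For $n\le N$, define $s_n$ by (3.14) with $u=0$, and put $y_n=s_n/(i\omega)$ and $r_n=x_n-y_n$. These vanish for $n\le N/2-1$. For the remaining $n$, $|U_n|$ is a constant in $[1,C]$, and
$$s_n=U_n\,\frac{\psi_n-e^{-i\tilde\gamma_n\omega}\psi_{n+1}}{i\tilde\gamma_n\omega}.$$
With $\Delta_n=(\psi_n-\psi_{n+1})/\omega^2$, Taylor's formula gives
$$\frac{s_n}{U_n}=\psi_n-i\omega\frac{r_n}{U_n},\qquad\frac{r_n}{U_n}=\frac{\tilde\gamma_n}2\psi_n+\frac{\Delta_n}{\tilde\gamma_n}+O\big(\omega(|\psi_n|+|\Delta_n|)\big).\tag{3.16}$$
We use the variable $\tau=k\omega^2t_n$, for which $\omega^{2\varsigma-1}d\omega=\frac12(kt_n)^{-\varsigma}\tau^{\varsigma-1}d\tau$. Note that $t_{n+1}\ge t_n/2$, and that $\phi,\phi',\phi''$ are $O((1+\tau)e^{-\tau/2})$.

Suppose that $3N/4\le n\le N$. Then $\chi_n=\chi_{n+1}=1$. By (3.16) and the mean value theorem,
$$|s_n/U_n-s_*(\tau)|+|r_n/U_n-r_*(\tau)|\le Ct_0^{-1/2}e^{-\tau/5}$$
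on the whole range of $\tau$, with $C$ independent of $t_0$ and $\epsilon_0$. This range contains $[k\epsilon_0^2,kt_0]$. So, after extension by zero, $(r_n/U_n,s_n/U_n)$ is arbitrarily close to $(r_*,s_*)$ in the norm of $\mathcal L$ if $t_0$ is large and $\epsilon_0$ is small, uniformly in $n$ and $N$. By Step 2, we can fix $t_0$ and $\epsilon_0$ so that
$$Q(r_n,s_n)>0,\quad Q'(r_n,s_n)>0\quad(3N/4\le n\le N),\qquad\|s_N\|\ge c>0.\tag{3.17}$$

Suppose that $N/2-1<n<3N/4$. Then $t_n\ge N/4$ and $|\chi_{n+1}-\chi_n|/\omega^2\le4/\epsilon_0^2$. Hence $|\psi_n|+|\Delta_n|\le Ce^{-\tau/5}$, and (3.16) gives
$$\|r_n\|^2+\|s_n\|^2\le CN^{-\varsigma}.\tag{3.18}$$

**Step 4. Proof of (2).** Multiply the vectors of Step 3 by $c_2N^{\varsigma/2-\kappa}$, and join them with those of Step 1 in $H_0=H_1\times H_2$. The forms $Q$ and $Q'$ are additive over the two factors. The first factor contributes $\mu^2\|s_n\|^2\ge cN^{-2\kappa}$ to each form, for every $n\le N$. By (3.17) and (3.18), the second contributes at least $-Cc_2^2N^{-2\kappa}$.

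For a small fixed $c_2>0$, both forms are therefore positive for all $n\le N$. Lemma 3.5 and the last inequality of (3.17) now give (2). □

**Remark 3.2.** The real coordinate in Step 1 gives $\|v_{n+1}\|\ge(1-\rho)\alpha_n$ for arbitrary parameter sequences. Thus no rate follows from the conditions $\alpha_n\to0$ and $\sum\alpha_n=\infty$ alone.

## 4. EXAMPLES

**Example 4.1.** The parameters in [12, Example 4.2] are $\mu=\rho=\frac12$, $\alpha_n=\frac1{n+1}$, $\beta_n=\gamma_n=\frac n{2(n+1)}$ and $\delta_n=(n+1)^{-2}$. Here $\nu=\gamma=\frac12$ and
$$\sigma=\frac{\sqrt{21}-\sqrt5}{\sqrt{21}+\sqrt5},\qquad\frac{\sigma^2}2<0.06 .$$
On every problem satisfying Assumption 3.1, Theorem 3.1 gives $\mathrm{Res}_N=O(N^{-3/4})$ and $\|v_N\|=O(N^{-0.69})$. With $\alpha_n=\frac3{n+3}$ and $\beta_n=\gamma_n=\frac n{2(n+3)}$, the bounds improve to $O(N^{-1})$ and $O(N^{-0.94})$ at the same cost per iteration.

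**Example 4.2.** Let $G$ be strongly monotone and Lipschitz, and let $t>0$ be so small that $f=I-tG$ is a contraction. Then $p$ solves the hierarchical problem
$$p\in\Omega,\qquad\langle Gp,z-p\rangle\ge0\quad\text{for all }z\in\Omega .$$
Choose parameters as in Assumption 3.2 with $\nu>1$; this requires no information on $A$ or $B$. Let $\hat y_N$ be a point with the smallest $\|v_n\|$ among the $y_n$ with $N/2\le n\le N$. Then $\hat y_N\to p$ strongly and $\operatorname{dist}(0,(A+B)\hat y_N)=O(1/N)$.

**Example 4.3.** For the compressed sensing model $\min_{x\in\mathbb R^d}\frac12\|Tx-b\|^2+\tau\|x\|_1$ with $\tau>0$, take $Ax=T^*(Tx-b)$ and $B=\tau\partial\|\cdot\|_1$. The operator $A+B$ is a polyhedral multifunction, so its inverse is locally upper Lipschitz [15]. The error bound of Corollary 3.1 thus holds with $\vartheta=1$. For $f=\rho I$, the point $p$ is the minimizer of least Euclidean norm. Under Assumption 3.2 with $\nu>1$, we obtain $\mathrm{Res}_N=O(1/N)$ and $\|x_N-p\|=O(N^{-1/2})$, without any rank condition on $T$.

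## 5. THE CONCLUSION

Under Assumption 3.2 with $a(1-\rho)>1$, the inertial self-adaptive viscosity algorithm converges strongly and has the optimal residual order $1/N$ in mean square. For every $a>0$, its worst-case mean square exponent is $\min\{1,(1+a(1-\rho))/2\}$. The last iterate loses at most $\sigma^2/2$ in the exponent, and this loss is exact for bounds that are independent of $L$ on runs with constant step size.

Two questions remain open. We do not know whether a logarithmic factor is needed when $a(1-\rho)=1$. We also do not know whether the last-iterate exponent can be improved when $L$ is held fixed.

## REFERENCES

[1] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[2] R.I. Boţ, E. Chenchene, Extra-gradient method with flexible anchoring: strong convergence and fast residual decay, arXiv:2410.14369.

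[3] Y. Cai, A. Oikonomou, W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, Proc. ICML, 2024.

[4] Z. Chen, A unifying view of anchoring via operator-side Tikhonov regularization, arXiv:2605.30905.

[5] D. Cortild, M. Marschner, M. Staudigl, Regularization methods for solving hierarchical variational inequalities with complexity guarantees, arXiv:2512.20772.

[6] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, Proc. COLT, 2020.

[7] P. Dvurechensky, M. Marschner, S. Shtern, M. Staudigl, Extragradient methods with complexity guarantees for hierarchical variational inequalities, arXiv:2512.20791.

[8] A. Gibali, D.V. Thong, Tseng type methods for solving inclusion problems and its applications, Calcolo 55 (2018), 49.

[9] R. Jiang, T. Yoon, Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems, arXiv:2609.30212.

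[10] S. Lee, D. Kim, Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems, Proc. NeurIPS, 2021.

[11] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021), 405-418.

[12] Y. Luo, An inertial splitting algorithm for solving inclusion problems and its applications to compressed sensing, J. Appl. Numer. Optim. 2 (2020), 279-295.

[13] R.D.C. Monteiro, B.F. Svaiter, On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean, SIAM J. Optim. 20 (2010), 2755-2787.

[14] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46-55.

[15] S.M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Programming Stud. 14 (1981), 206-214.

[16] S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim. 27 (2017), 640-660.

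[17] L. Shen, F. Kılınç-Karzan, Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities, arXiv:2604.07662.

[18] M.V. Solodov, B.F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999), 323-345.

[19] Q. Tran-Dinh, Extragradient-type methods with O(1/k) last-iterate convergence rates for co-hypomonotone inclusions, J. Global Optim. 89 (2024), 197-221.

[20] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431-446.

[21] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240-256.

[22] T. Yoon, E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with O(1/k²) rate on squared gradient norm, Proc. ICML, 2021.

[23] T. Yoon, E.K. Ryu, Accelerated minimax algorithms flock together, SIAM J. Optim. 35 (2025).

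[24] M. Zamani, F. Glineur, Exact convergence rate of the last iterate in subgradient methods, arXiv:2307.11134.
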